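# Renewal Optimization Without Stepsizes: Optimal Rates and the Optimal Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online task scheduling for maximum reward per unit time when the distribution of task types is unknown. Neely showed that a Robbins–Monro algorithm has optimality gap $O(1/\sqrt K)$ after $K$ tasks, and $O(\log(K)/K)$ under strong concavity. That result needs finite second moments, a known lower bound on the mean task duration, and a known interval containing the optimum. We obtain stronger guarantees with no such knowledge. The algorithm is the $\theta$-empirical rule, which prices time at the reward rate earned so far, and whose convergence time was an open question. With only a $p$th moment, $1<p\le2$, its gap is $O(K^{1/p-1})$, and this order is optimal. With second moments, its gap is $(\Lambda+o(1))\log(K)/K$ for almost every distribution, where $\Lambda$ is explicit and no curvature is assumed. A matching converse shows that any algorithm can improve on $\Lambda$ only on a null set of distributions. The same coefficient describes, with probability 1, the loss relative to a scheduler that knows all future tasks. The Robbins–Monro algorithm can exceed $\Lambda$ by an arbitrarily large factor.

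## I. Introduction

A controller works through a sequence of tasks, starting each one when the previous one ends. The period spent on task $k\in\{0,1,2,\ldots\}$ is *frame* $k$. The controller first sees a task type $S[k]$ and then picks a duration and a reward $(T[k],R[k])$ from a known set $\mathcal D(S[k])$. The types are independent and identically distributed (i.i.d.) with an unknown distribution $P$.

Let $\theta^*$ be the largest achievable long-run reward per unit time. Following Neely [1], we measure performance over $K$ frames by

$$\mathrm{Gap}[K]=\theta^*-\frac{\sum_{k<K}\mathbb E[R[k]]}{\sum_{k<K}\mathbb E[T[k]]}.\tag{1}$$

Good decisions come from placing a price $\theta$ on time and maximizing $R[k]-\theta T[k]$. The correct price is $\theta^*$, which is unknown. The simplest substitute is the rate earned so far:

$$\theta[k]=\frac{\sum_{i<k}R[i]}{\sum_{i<k}T[i]},\qquad k\ge1.\tag{2}$$

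This is the *$\theta$-empirical rule*. It stores two sums and has nothing to tune. This paper determines how fast it converges.

### A. Prior work

The closest work is [1]. Its algorithm uses a projected Robbins–Monro iteration with stepsize $1/((k+2)T_0)$, where $T_0$ is a known lower bound on the mean duration. Theorems 1 and 2 of [1] bound the gap by $O(1/\sqrt K)$ in general and by $O(\log(K)/K)$ under strong concavity. Two example systems there show that these orders cannot be improved uniformly.

The rule (2) appears as a heuristic in [2]. Simulations in [1] find it slightly faster than the Robbins–Monro algorithm, and [1] leaves its convergence and convergence time open. Wei and Neely [3] analyze a modified average. Much earlier, McNamara [4] proved convergence of essentially the same rule in a model where the decisions are stopping times. We know of no earlier bound on its convergence time.

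Later papers add constraints, utility functions, and adaptation to changing distributions [5], [6]. They obtain square root rates for bounded systems with known bounds. Boursier et al. [7] obtain a square root rate for a bounded accept/reject model by solving an empirical equation over stored tasks. Tang et al. [8] apply the Robbins–Monro approach to age of information.

Our proofs borrow several classical ideas. The rule (2) is an averaged form of Dinkelbach's Newton iteration [9]. Lemma 2 is a discrete form of Tanaka's formula and Skorokhod's reflection argument [10]. Logarithmic laws for cumulative squared error, such as Lemma 7, and the penalty for a mismatched stepsize are known from Lai and Robbins [11]. A coefficient of the form "curvature times variance" also arises for follow-the-leader on $\ell_p$ balls [12]. Lemma 5 is a sample path form of Rissanen's bound [13], proved by comparison with a Bayes mixture as in Dawid [14]. Barron and Hengartner [15] use Rissanen's bound in a similar way to limit superefficiency.

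### B. Our contributions

- Theorem 1 gives a finite-time $O(K^{1/p-1})$ bound under a $p$th moment, $1<p\le 2$. For $p=2$ it yields the general rate of [1] without any knowledge of system parameters. Theorem 4 shows that the exponent is optimal.
- Theorem 2 gives $O(\log(K)/K)$ under the strong concavity condition of [1]. For *regular* distributions it gives the exact coefficient $\Lambda$, defined in (9).
- Theorem 3 shows that, in every nondegenerate system, almost every distribution is regular and no algorithm beats $\Lambda$ outside a null set. With finitely many types, "almost every" refers to Lebesgue measure.
- Theorem 5 gives the same coefficient on sample paths, relative to a scheduler that knows the future.
- Theorem 6 shows that the algorithm of [1] has coefficient at least $\Lambda\alpha^2/(2\alpha-1)$, where $\alpha$ is the optimal mean duration divided by $T_0$.

The main new step is Lemma 3. It averages a level crossing inequality over prices, with weights chosen so that the drift terms cancel exactly.

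## II. Examples

### A. Rare large rewards

Let $S[k]$ be a real number and let $\mathcal D(s)=\{(1,s),(2,s)\}$. The controller should work quickly if the mean reward is positive and slowly if it is negative. When rare events determine that sign, the learning rate depends on the tail of $S[k]$. Section VI uses this system for a converse.

### B. Flexible tasks with an abort option

Section V of [1] has two types, with $P[S[k]=1]=q\in(0,1)$ and

$$\mathcal D(0)=\{(1,1)\},\qquad \mathcal D(1)=\{(x,\,2-(2-x)^2):x\in[1,2]\}.$$

Add to both sets an abort option $(\delta,-10)$, where $0<\delta<1$. An optimal controller never uses it, but it forces $T_0\le\delta$. Section VII shows that the Robbins–Monro coefficient then diverges as $\delta\to0$, while that of (2) does not change.

## III. Formulation

### A. Structural assumptions

Types lie in a Borel subset of a Euclidean space, and $S$ denotes a generic type. Each $\mathcal D(s)$ is a nonempty compact subset of $(0,\infty)\times\mathbb R$ and is a Borel function of $s$ in the Hausdorff metric. Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We assume that, for some $p>1$,

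$$\Big\|\max_{(t,r)\in\mathcal D(S)}(t+|r|)\Big\|_p<\infty.\tag{3}$$

The setting of [1] is $p=2$. Let $L(s)$ be the shortest duration in $\mathcal D(s)$ and put $T_{min}=\mathbb E[L(S)]>0$.

An *algorithm* chooses $(T[k],R[k])\in\mathcal D(S[k])$ as a Borel function of $(U,S[0],\ldots,S[k])$, where $U$ is an independent random seed. Let $\mathbb E_k$ denote conditional expectation given $\mathcal F_k=\sigma(U,S[0],\ldots,S[k-1])$. Let $\mathcal A$ be the set of vectors $\mathbb E[(T[0],R[0])]$ achievable on one frame. Once the past is fixed, a decision is a function of the independent type $S[k]$. Hence $\mathbb E_k[(T[k],R[k])]\in\mathcal A$.

### B. Characterizing optimality

Let $t_\theta(s)$ be the shortest duration among the maximizers of $r-\theta t$ over $\mathcal D(s)$. Define

$$m(s,\theta)=\max_{(t,r)\in\mathcal D(s)}(r-\theta t),\qquad M(\theta)=\mathbb E[m(S,\theta)],\qquad \tau(\theta)=\mathbb E[t_\theta(S)].\tag{4}$$

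The functions $m(s,\cdot)$ and $M$ are convex, with right derivatives $-t_\theta(s)$ and $-\tau(\theta)$. Thus $\tau$ is bounded, nonincreasing, right-continuous, and at least $T_{min}$. The optimal ratio $\theta^*$ is the unique root of $M$ (see [2], or (6) below). Put

$$t^*=\lim_{\theta\uparrow\theta^*}\tau(\theta),\qquad a=\Big\|\max_{\mathcal D(S)}t\Big\|_p,\qquad b=\Big\|\max_{\mathcal D(S)}|r-\theta^*t|\Big\|_p.\tag{5}$$

The number $t^*\ge T_{min}$ is the largest mean duration of an optimal stationary policy.

The variables $Z[k]=m(S[k],\theta^*)$ are i.i.d. with mean zero. For any algorithm, define the loss on frame $k$ and its conditional mean by

$$G[k]=Z[k]-(R[k]-\theta^*T[k])\ge0,\qquad g[k]=\mathbb E_k[G[k]].$$

Define also

$$B[K]=\sum_{k<K}T[k],\qquad W[K]=\sum_{k<K}Z[k],\qquad X[K]=\sum_{k<K}(R[k]-\theta^*T[k]).$$

Then

$$X[K]=W[K]-\sum_{k<K}G[k],\qquad \mathrm{Gap}[K]=\frac{-\mathbb E[X[K]]}{\mathbb E[B[K]]}=\frac{\sum_{k<K}\mathbb E[g[k]]}{\mathbb E[B[K]]}.\tag{6}$$

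If frame $k$ uses the shortest maximizer for an $\mathcal F_k$-measurable price $\theta$, then $g[k]=\ell(\theta)$, where

$$\ell(\theta)=-M(\theta)-(\theta-\theta^*)\tau(\theta)=\int_{\theta^*}^{\theta}(\tau(x)-\tau(\theta))\,dx\in[0,b].\tag{7}$$

Replacing each reward $r$ by $r-\theta^*t$ shifts all prices and ratios by $\theta^*$ and changes nothing else. We may therefore assume $\theta^*=0$ in a proof that concerns a single distribution.

### C. Curvature

The strong concavity condition of [1] says that, for some $c>0$,

$$r\le\theta^*t-\frac c2(t-t^*)^2\qquad\forall (t,r)\in\mathcal A.\tag{8}$$

Call $P$ *regular* if $\tau$ is differentiable at the single point $\theta^*$. For regular $P$ and $p=2$, define

$$\kappa=-\tau'(\theta^*),\qquad \sigma^2=\mathbb E[Z[0]^2],\qquad \Lambda=\frac{\kappa\sigma^2}{2(t^*)^3}.\tag{9}$$

We use $\sigma^2$ with this meaning also when $P$ is not regular.

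**Lemma 1.** (a) Suppose (8) holds. Then $\ell(\theta)\le2(\theta-\theta^*)^2/c$, and every algorithm satisfies

$$|\mathbb E_k[T[k]]-t^*|\le\sqrt{2g[k]/c},\tag{10}$$

$$\mathrm{Gap}[K]\ge\frac{\rho}{Kt^*+\sqrt{2K\rho/c}}\qquad\text{whenever } 0\le\rho\le\sum_{k<K}\mathbb E[g[k]].\tag{11}$$

(b) Suppose $P$ is regular. Then (8) holds for some $c>0$, and

$$\ell(\theta)=(\kappa/2+o(1))(\theta-\theta^*)^2\qquad\text{as }\theta\to\theta^*.\tag{12}$$

*Proof.* (a) By (8), (7), and monotonicity of $\tau$,

$$\tfrac c2(\tau(\theta)-t^*)^2\le\ell(\theta)\le|\theta-\theta^*|\,|\tau(\theta)-t^*|.$$

This gives the bound on $\ell$. Applying (8) to $\mathbb E_k[(T[k],R[k])]$ gives (10). For $\rho=\sum_{k<K}\mathbb E[g[k]]$, inequality (11) follows from (6), (10), and the Cauchy–Schwarz inequality. Its right side is increasing in $\rho$, so it holds for smaller $\rho$ too.

(b) Equation (12) follows from (7). Since $\tau$ is bounded and differentiable at $\theta^*$, there is a $\beta>0$ with $|\tau(\theta^*+d)-t^*|\le\beta|d|$ for all $d$. For $(t,r)\in\mathcal A$ it follows that

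$$r-\theta^*t\le M(\theta^*+d)+dt\le d(t-t^*)+\beta d^2/2.$$

Taking $d=-(t-t^*)/\beta$ gives (8) with $c=1/\beta$. ∎

### D. Two martingale facts

Put $\gamma=\max\{1/p,1/2\}$. If each $V[k]$ is $\mathcal F_{k+1}$-measurable and $\|V[k]\|_p\le v$, then

$$\Big\|\max_{n\le K}\Big|\sum_{k<n}(V[k]-\mathbb E_k[V[k]])\Big|\Big\|_p\le c_p\,v\,K^\gamma.\tag{13}$$

Here $c_p=4p/(p-1)$ for $p<2$, $c_2=2$, and $c_p=4\sqrt p$ for $p>2$. This follows from Doob's inequality and standard bounds for martingale differences $d_k$. These are $\|\sum d_k\|_p^p\le2\sum\|d_k\|_p^p$ for $p<2$ [16], orthogonality for $p=2$, and $\|\sum d_k\|_p^2\le(p-1)\sum\|d_k\|_p^2$ for $p>2$ [17].

We also use the *martingale strong law* [18]. Let $N_K$ be a square integrable martingale, and let $q_K$ be the sum of the conditional variances of its increments. With probability 1, $N_K$ converges if $q_K$ stays bounded, and $N_K=o(q_K^{1/2}\log^{2/3}q_K)$ otherwise. In particular, $N_K=o(q_K)+O(1)$.

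## IV. The $\theta$-empirical algorithm

Start from any real number $\theta[0]$. On each frame $k$:

- Choose $(T[k],R[k])\in\mathcal D(S[k])$ to maximize $R[k]-\theta[k]T[k]$, breaking ties toward the shorter duration.
- Compute $\theta[k+1]$ from (2).

The update is a Robbins–Monro step with the random stepsize $1/B[k+1]$. This stepsize can be much smaller than the one required by the contraction argument in [1]. Our analysis instead exploits the fact that the first-order drift of $B[k]M(\theta[k])$ vanishes. The remaining terms come from the times when $\theta[k]$ crosses a price level.

### A. Technical lemma

Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

**Lemma 2.** Let $y_0=0$ and $y_{k+1}=y_k+v_k$. Let $I_k\in\{0,1\}$ be such that $y_k\ge0$ when $I_k=1$ and $y_k\le0$ when $I_k=0$. Define

$$\lambda_n=y_n^+-\sum_{k<n}I_kv_k=y_n^-+\sum_{k<n}(1-I_k)v_k.$$

Then, for all $n\le K$,

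$$\lambda_n\le\max_{k<K}|v_k|+\min\Big\{\max_{0\le j\le K}\Big(-\sum_{k<j}I_kv_k\Big),\ \max_{0\le j\le K}\sum_{k<j}(1-I_k)v_k\Big\}.$$

*Proof.* The two expressions for $\lambda_n$ agree because $y_n^+-y_n^-=\sum_{k<n}v_k$. Since $y_k^+=I_ky_k$, we have

$$\lambda_{k+1}-\lambda_k=y_{k+1}^+-I_ky_{k+1}.$$

This is nonzero only if $y_k\ge0>y_{k+1}$ or $y_k\le0<y_{k+1}$. In either case $|y_{k+1}|\le|v_k|$.

Let $j\le n$ be the last index with $\lambda_j\ne\lambda_{j-1}$, and let $j=0$ if there is none. Then $\lambda_n=\lambda_j$ and $|y_j|\le\max_{k<K}|v_k|$. The two expressions for $\lambda_j$ give the two bounds. ∎

### B. Analysis of the update rule

Assume $\theta^*=0$ and fix $K\ge1$. For each level $x\le0$ define

$$V_x[k]=R[k]-xT[k],\qquad Y_x[n]=\sum_{k<n}V_x[k],\qquad I_x[k]=1_{\{\theta[k]\ge x\}}.$$

By (2), $Y_x[k]=B[k](\theta[k]-x)$, and this also holds for $k=0$. Hence Lemma 2 applies to these sequences. The conditional mean of $V_x[k]$ is

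$$\bar V_x[k]=M(\theta[k])+(\theta[k]-x)\tau(\theta[k])=-g[k]-x\tau(\theta[k]).\tag{14}$$

Let $\Phi_x=\Phi_x^{(0)}+\Phi_x^{(1)}+\Phi_x^{(2)}$, where

$$\begin{aligned}
\Phi_x^{(0)}&=\max_{k<K}|V_x[k]|,\\
\Phi_x^{(1)}&=\max_{n\le K}\Big|\sum_{k<n}I_x[k](V_x[k]-\bar V_x[k])\Big|,\\
\Phi_x^{(2)}&=\max_{n\le K}\Big|\sum_{k<n}(1-I_x[k])(V_x[k]-\bar V_x[k])\Big|.
\end{aligned}$$

Since $\tau$ is bounded, nonincreasing, and right-continuous, there is a finite measure $\nu$ on $(-\infty,0]$ with $\nu((\theta,0])=\tau(\theta)$ for all $\theta<0$. Its mass is at most $a$, and $\nu(\{0\})=t^*$. By Fubini's theorem,

$$\int_{(\theta,0]}(x-\theta)\,\nu(dx)=\int_\theta^0\tau(y)\,dy=M(\theta)\qquad\forall\theta<0.\tag{15}$$

Consequently $\int_{(\theta,0]}|x|\,\nu(dx)=\ell(\theta)$. Letting $\theta\to-\infty$ gives $\int|x|\,\nu(dx)\le b$.

**Lemma 3.** On every sample path of the $\theta$-empirical algorithm,

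$$\max_{n\le K}|X[n]|\le\frac1{t^*}\int(\Phi_x+\Phi_0)\,\nu(dx).\tag{16}$$

*Proof.* We have $X[n]=Y_0[n]$ and $\bar V_0[k]=-g[k]\le0$, so $X[n]\le\Phi_0$. The mass of $\nu$ is at least $t^*$, so it remains to bound $X[n]^-$.

(Part 1: loss at high prices.) Let $D=\sum_{k<K}I_0[k]g[k]$. Apply Lemma 2 at level $0$. Since $\bar V_0[k]\le0$, its second bound gives $\lambda_K\le\Phi_0^{(0)}+\Phi_0^{(2)}$. The first expression for $\lambda_K$ gives

$$\lambda_K\ge-\sum_{k<K}I_0[k]V_0[k]\ge D-\Phi_0^{(1)}.$$

Therefore

$$D\le\Phi_0.\tag{17}$$

(Part 2: one level.) Fix $x\le0$. We claim that $I_x[k]\bar V_x[k]\ge-I_0[k]g[k]$.

- If $\theta[k]<x$, both sides are zero.
- If $x\le\theta[k]<0$, the first expression in (14) is nonnegative.
- If $\theta[k]\ge0$, the second expression in (14) is at least $-g[k]$.

The first bound of Lemma 2 at level $x$ now gives $\lambda_n\le\Phi_x^{(0)}+\Phi_x^{(1)}+D$. By (17) and the second expression for $\lambda_n$,

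$$Y_x[n]^-\le\Phi_x+\Phi_0-\sum_{k<n}(1-I_x[k])\bar V_x[k].\tag{18}$$

(Part 3: averaging over levels.) Each term of the sum in (18) has $\nu$-integral zero. If $\theta[k]\ge0$, the term vanishes for all $x\le0$. If $\theta[k]=\theta<0$, then (14) and (15) show that its integral is

$$\int_{(\theta,0]}\big[M(\theta)-(x-\theta)\tau(\theta)\big]\,\nu(dx)=M(\theta)\tau(\theta)-M(\theta)\tau(\theta)=0.$$

Integrating (18) and using $\nu(\{0\})=t^*$ yields

$$t^*X[n]^-\le\int Y_x[n]^-\,\nu(dx)\le\int(\Phi_x+\Phi_0)\,\nu(dx).\qquad∎$$

### C. Online performance theorem

**Theorem 1** (General performance). Assume (3) for some $p>1$. Let $\gamma=\max\{1/p,1/2\}$ and $C_p=3(1+2c_p)$. For any $\theta[0]$ and all $K\ge1$, the $\theta$-empirical algorithm satisfies

$$\Big\|\max_{n\le K}\Big|\sum_{k<n}(R[k]-\theta^*T[k])\Big|\Big\|_p\le\frac{C_p\,ab}{t^*}K^\gamma,\tag{19}$$

$$0\le\mathrm{Gap}[K]\le\frac{C_p\,ab}{t^*\,T_{min}\,K^{1-\gamma}}.\tag{20}$$

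For $p=2$ the constant $C_p$ is $15$. Further, $\theta[K]\to\theta^*$ with probability 1.

*Proof.* Assume $\theta^*=0$. We have $\|V_x[k]\|_p\le b+a|x|$, and so $\|\Phi_x^{(0)}\|_p\le(b+a|x|)K^{1/p}$. Since $I_x[k]$ is $\mathcal F_k$-measurable, (13) applies to the other two parts of $\Phi_x$. Hence

$$\|\Phi_x\|_p\le(1+2c_p)(b+a|x|)K^\gamma.$$

Now (19) follows from (16), Minkowski's integral inequality, and $\int(2b+a|x|)\,\nu(dx)\le3ab$. Inequality (20) follows from (19), (6), and $\mathbb E[B[K]]\ge KT_{min}$.

By (19) and Markov's inequality, the probabilities $P[\max_{n\le2^j}|X[n]|>\epsilon2^j]$ are summable in $j$ for every $\epsilon>0$. Thus $X[K]/K\to0$ with probability 1. The law of large numbers for $L(S[k])$ gives $\liminf B[K]/K\ge T_{min}$. Therefore $\theta[K]=X[K]/B[K]\to0$. ∎

### D. Strongly concave curvature

Define $Q[K]=\sum_{k<K}(L(S[k])-T_{min})$.

**Lemma 4.** If $p=2$, then under the $\theta$-empirical algorithm the sequences $X[K]^2/K$ and $Q[K]^2/K$ are uniformly integrable.

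*Proof.* Assume $\theta^*=0$ and let $\omega(s)=\max_{\mathcal D(s)}(t+|r|)$, so that $|V_x[k]|\le(1+|x|)\omega(S[k])$. Fix $z>0$. Split $V_x[k]$ into its parts on the events $\{\omega(S[k])\le z\}$ and $\{\omega(S[k])>z\}$.

With the indicators $I_x[k]$ held fixed, $\Phi_x$ is at most the sum of the corresponding quantities for the two parts. Estimate these as in Theorem 1, using exponent 4 for the first part and exponent 2 for the second. Then (16) gives

$$|X[K]|/\sqrt K\le X'+X'',\qquad\|X'\|_4\le Cz,\qquad\|X''\|_2\le C\|\omega(S)1_{\{\omega(S)>z\}}\|_2,$$

where $C$ does not depend on $K$ or $z$. The last bound vanishes as $z\to\infty$, which proves the claim for $X$. The same splitting and (13) prove it for $Q$. ∎

**Theorem 2** (Logarithmic performance). Assume $p=2$ and use the $\theta$-empirical algorithm.

(a) If (8) holds, then $\mathrm{Gap}[K]\le C(1+\log K)/K$ for all $K\ge1$, where $C$ depends only on $a,b,c,T_{min}$. Moreover,

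$$\limsup_{K\to\infty}\frac K{\log K}\mathrm{Gap}[K]\le\frac{2\sigma^2}{c\,(t^*)^3}.$$

(b) If $P$ is regular, then

$$\lim_{K\to\infty}\frac K{\log K}\mathrm{Gap}[K]=\Lambda.$$

*Proof.* Assume $\theta^*=0$. By Lemma 1, condition (8) holds in both parts. For $k\ge1$ we have $kT_{min}\le B[k]+|Q[k]|$ and $|\theta[k]|B[k]=|X[k]|$. Hence

$$\min\{|\theta[k]|,1\}\le\frac{|X[k]|+|Q[k]|}{kT_{min}}.$$

By (7) and Lemma 1(a),

$$kg[k]\le k\min\{b,2\theta[k]^2/c\}\le\max\{b,2/c\}\frac{(|X[k]|+|Q[k]|)^2}{kT_{min}^2}.\tag{21}$$

The right side has bounded expectation, by (19) and $\|Q[k]\|_2\le a\sqrt k$. Thus $\mathbb E[g[k]]=O(1/k)$. Together with $g[0]\le b$ and (6), this gives the finite-time bound in (a).

It follows that $\mathbb E[\sum_{i<k}G[i]]=O(\log k)$. By (6) and the central limit theorem, $X[k]/\sqrt k$ converges in distribution to $N(0,\sigma^2)$. By (10),

$$\mathbb E\left|\frac{B[k]}k-t^*\right|\le\frac a{\sqrt k}+\frac1k\sum_{i<k}\sqrt{2\mathbb E[g[i]]/c}\to0.$$

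Therefore $\sqrt k\,\theta[k]$ converges in distribution to $N(0,\sigma^2/(t^*)^2)$.

Lemma 4 shows that all three sequences in (21) are uniformly integrable. The middle one gives

$$\limsup_{k\to\infty} k\,\mathbb E[g[k]]\le\frac{2\sigma^2}{c(t^*)^2}.$$

If $P$ is regular, the first one and (12) give $k\,\mathbb E[g[k]]\to\kappa\sigma^2/(2(t^*)^2)$. Sum over $k$ and divide by $\mathbb E[B[K]]=(t^*+o(1))K$ to obtain both asymptotic statements. ∎

### E. Discussion

The cumulative bound (19) does not involve $T_{min}$. The gap bound (20) has denominator $t^*T_{min}$ where Theorem 1 of [1] has $T_0^2$, and $T_0\le T_{min}\le t^*$. The numerical factors and moment constants differ, so neither finite-time bound is smaller for every system.

The leading coefficient in Theorem 2 of [1] is $4b_0/(cT_0^3)$, where $2b_0$ bounds $\mathbb E[(R[k]-\theta[k]T[k])^2]$ for all $k$. The prices in [1] converge to $\theta^*$, so $2b_0\ge\sigma^2$. Theorem 2(a) therefore improves that coefficient by a factor of at least $(t^*/T_0)^3$.

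Theorem 1 also gives a tail bound. Suppose that $t\le a$ and $|r-\theta^*t|\le b$ for all options, and take $p=3+\log(1/\delta)$ with $0<\delta<1$. Markov's inequality and (19) give $\max_{n\le K}|X[n]|\le74\,ab\sqrt{pK}/t^*$ with probability at least $1-\delta$.

## V. Matching converse for the logarithmic coefficient

### A. Families of distributions

An algorithm that happens to guess $\theta^*$ has zero gap, so a converse must allow exceptional distributions. We show that they form a null set.

Fix any decision sets and any type distribution $\mu$ that satisfies (3) with $p=2$. Assume the system is *nondegenerate*, meaning that $\sigma>0$ under $\mu$. Otherwise $m(S,\theta^*)=0$ almost surely, so all equivalent distributions have the same optimal price and there is nothing to learn.

Let $h_1,h_2,\ldots$ be finitely or countably many bounded functions with $\mu$-mean zero. Assume that $\sum_j\sup|h_j|\le1/2$ and that their span is dense in the mean-zero subspace of $L^2(\mu)$. Such functions exist because this subspace is separable. Let $P_u$ have density

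$$f_u=1+\sum_ju_jh_j,\qquad u_j\in(-1,1),$$

with respect to $\mu$. "Almost every $u$" refers to independent uniform coordinates.

With finitely many types and $\mu$ of full support, we can take the $h_j$ to be a basis. The family is then a neighborhood of $\mu$ in the probability simplex. Countably many such neighborhoods cover the interior of the simplex, so the next theorem holds for Lebesgue-almost every probability vector.

**Theorem 3.** For almost every $u$, the distribution $P_u$ is regular. Fix any algorithm, which may know the family but not $u$. For almost every $u$, under $P_u$,

$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k<K}g[k]\ge t^*\Lambda\qquad\text{with probability 1},\tag{22}$$

and

$$\liminf_{K\to\infty}\frac K{\log K}\mathrm{Gap}[K]\ge\Lambda.$$

By Theorem 2(b), the $\theta$-empirical algorithm attains this bound for almost every $u$. The square root converse of [1] is consistent with this, because its hard distributions vary with $K$.

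The proof starts with one-dimensional families. Let $J$ be an open interval. For $v\in J$, let $P_v$ have density $f_v=f+vh$ with values in $[1/2,3/2]$, where $h$ is bounded and not almost surely zero. Its Fisher information is $\mathcal I_v=\int h^2/f_v\,d\mu$.

### B. An estimation lemma

**Lemma 5.** Let $J'\subset J$ be a closed interval with $\epsilon=2|J'|\sup|h|\in(0,1/2]$. Let $\hat v[k]\in J'$ be Borel functions of $(U,S[0],\ldots,S[k-1])$. For almost every $v\in J'$, with $P_v$-probability 1,

$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k<K}(\hat v[k]-v)^2\ge\frac{1-\epsilon}{\mathcal I_v}.$$

*Proof.* Define the joint densities

$$\hat F_K=\prod_{k<K}f_{\hat v[k]}(S[k]),\qquad\bar F_K=\frac1{|J'|}\int_{J'}\prod_{k<K}f_w(S[k])\,dw.$$

If the parameter is drawn uniformly from $J'$, then $\hat F_K/\bar F_K$ is a nonnegative martingale, so it is bounded with probability 1. It is therefore bounded with $P_v$-probability 1 for almost every $v$. Fix such a $v$.

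The variables $\xi[k]=h(S[k])/f_v(S[k])$ are bounded and i.i.d., with mean zero and variance $\mathcal I_v$. For $w\in J'$ we have $f_w(S[k])/f_v(S[k])=1+(w-v)\xi[k]$ and $|(w-v)\xi[k]|\le\epsilon$. For $|y|\le\epsilon$,

$$y-\frac{y^2}{2(1-\epsilon)}\le\log(1+y)\le y-\frac{y^2}3.\tag{23}$$

Use the upper bound in $\bar F_K$ and extend the resulting Gaussian integral to $\mathbb R$. With sums and products over $k<K$,

$$\log\frac{\bar F_K}{\prod f_v(S[k])}\le\frac{3(\sum\xi[k])^2}{4\sum\xi[k]^2}-\frac12\log\sum\xi[k]^2+O(1)=-\Big(\frac12+o(1)\Big)\log K.$$

The last step uses the law of large numbers and the law of the iterated logarithm. Since $\hat F_K/\bar F_K$ is bounded, the errors $e[k]=\hat v[k]-v$ satisfy

$$\sum_{k<K}\log(1+e[k]\xi[k])\le-\Big(\frac12+o(1)\Big)\log K.$$

By (23), each summand has conditional mean at least $-\mathcal I_ve[k]^2/(2(1-\epsilon))$ and conditional variance $O(e[k]^2)$. By the martingale strong law, the left side is at least

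$$-\Big(\frac{\mathcal I_v}{2(1-\epsilon)}+o(1)\Big)\sum_{k<K}e[k]^2-O(1).$$

Comparing the two bounds proves the lemma. ∎

### C. From decisions to estimates

Use a subscript $v$ for quantities computed under $P_v$, and write $\theta_v$ for the root of $M_v$. Define the continuous function $H(\theta)=\int h(s)m(s,\theta)\,\mu(ds)$. Then $M_w=M_v+(w-v)H$.

**Lemma 6.** Suppose that $H(\theta_v)\ne0$ for some $v\in J$, and fix any algorithm. For almost every $v\in J$, the distribution $P_v$ is regular and, with $P_v$-probability 1,

$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k<K}g[k]\ge\frac{\kappa_vH(\theta_v)^2}{2(t_v^*)^2\,\mathcal I_v}.\tag{24}$$

*Proof.* (Part 1: regularity.) If $H$ vanished at one root $\theta_w$, all the roots would equal $\theta_w$, contrary to assumption. So $H(\theta_w)\ne0$ for all $w\in J$, and

$$w-v=-M_v(\theta_w)/H(\theta_w).\tag{25}$$

The map $v\mapsto\theta_v$ is continuous, because

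$$T_{min}|\theta_w-\theta_v|\le|M_w(\theta_v)|=|w-v|\,|H(\theta_v)|.$$

By (25), it is injective and its inverse is locally Lipschitz.

Every $\tau_v$ is a linear combination of two fixed monotone functions $\tau_{v_1}$ and $\tau_{v_2}$. By Lebesgue's theorem, all the $\tau_v$ are differentiable outside a single null set of prices. A locally Lipschitz map preserves null sets, so $P_v$ is regular for almost every $v$.

(Part 2: the estimator.) Fix $J'$ as in Lemma 5, and let $w$ be its left endpoint. Hold the history before frame $k$ fixed. Let $(\hat t,\hat r)$ be the mean of the algorithm's decision when the next type is drawn from $P_w$. The convex function

$$\psi(\theta)=M_w(\theta)+\theta\hat t$$

satisfies $\psi(\theta)\ge\hat r$ for every $\theta$. Let $\hat v[k]$ be the smallest minimizer of $\psi(\theta_y)$ over $y\in J'$, and put $\hat\theta=\theta_{\hat v[k]}$. This estimator does not use the true parameter.

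Let the true parameter be a regular $v\in J'$. Both $f_v/f_w$ and $f_w/f_v$ are at least $1-\epsilon$. Since $G[k]\ge0$ for every value of the next type,

$$g[k]\ge(1-\epsilon)(\psi(\theta_v)-\hat r)\ge(1-\epsilon)(\psi(\theta_v)-\psi(\hat\theta)).$$

Suppose $\hat\theta<\theta_v$. Minimality of $\hat\theta$ gives $\hat t\ge\tau_w(\hat\theta)$. Hence

$$\psi(\theta_v)-\psi(\hat\theta)\ge\int_{\hat\theta}^{\theta_v}(\tau_w(\hat\theta)-\tau_w(x))\,dx\ge(1-\epsilon)\ell_v(\hat\theta),$$

where the last step uses (7) and $t_{\hat\theta}(s)-t_x(s)\ge0$ for every $s$. If $\hat\theta>\theta_v$, then $\hat t\le\tau_w(\hat\theta-)$, and the same argument gives the bound with the left limit $\ell_v(\hat\theta-)$.

By (25), $(\theta_y-\theta_v)/(y-v)\to H(\theta_v)/t_v^*$ as $y\to v$. Combining these facts with (12) gives

$$g[k]\ge\left(\frac{\kappa_vH(\theta_v)^2}{2(t_v^*)^2}-\delta_v(\epsilon)\right)(\hat v[k]-v)^2.\tag{26}$$

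Here $\delta_v(\epsilon)$ is deterministic, does not depend on $k$, and tends to zero with $\epsilon$.

(Part 3: shrinking the interval.) Apply Lemma 5 to each of the countably many $J'$ with rational endpoints. For almost every $v$, its conclusion holds for all such intervals containing $v$. If $\kappa_v=0$, then (24) is trivial. Otherwise use (26) and let the intervals shrink to $v$. ∎

### D. Completing the converse

*Proof of Theorem 3.* Let $z$ be a rational vector with finitely many nonzero coordinates, and put $h=\sum_jz_jh_j$. The parameter cube is partitioned into line segments parallel to $z$. Lemma 6 applies to each segment that contains a point with $H(\theta_u)\ne0$.

All quantities in (24) are Borel functions of $u$ and the sample path, so Fubini's theorem applies. There are countably many $z$. Hence, for almost every $u$, the conclusions of Lemma 6 hold at $P_u$ for every such $h$ with $H(\theta_u)\ne0$.

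Fix such a $u$ and let $Z(s)=m(s,\theta_u)$. If $Z$ were almost surely zero, then $\theta_u$ would be the optimal price under $\mu$ and the system would be degenerate. So $\sigma_u>0$.

The function $f_uZ$ belongs to $L^2(\mu)$ and has mean zero. Choose rational combinations $h$ that converge to it in $L^2(\mu)$. Along this sequence,

$$H(\theta_u)=\int hZ\,d\mu\to\sigma_u^2,\qquad \mathcal I=\int h^2/f_u\,d\mu\to\sigma_u^2.$$

In particular, $H(\theta_u)\ne0$ eventually, so $P_u$ is regular. The right side of (24) tends to $\kappa\sigma^2/(2(t^*)^2)=t^*\Lambda$, which proves (22).

Fatou's lemma now gives $\sum_{k<K}\mathbb E[g[k]]\ge(t^*\Lambda-o(1))\log K$. The bound on the gap follows from (11). ∎

## VI. Matching converse for heavy tails

**Theorem 4.** Fix $p\in(1,2]$ and $K\ge1$. For the system of Section II-A there are two distributions, each with $T_{min}=1$, $a=2$, and $b\le3$, such that every algorithm has

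$$\mathrm{Gap}[K]\ge\tfrac1{11}(2K)^{1/p-1}$$

under at least one of them.

*Proof.* Put $q=1/(2K)$ and $\Delta=q^{1-1/p}$. Under $P_\pm$, let $S=\pm q^{-1/p}$ with probability $q$, and $S=0$ otherwise. The mean reward is $\pm\Delta$ for all decisions. So $\theta^*=\Delta$ under $P_+$ and $\theta^*=-\Delta/2$ under $P_-$. Also $b\le\|S\|_p+2\Delta\le3$.

The first $K$ types are all zero with probability at least $1/2$. Conditional on this event, let $w$ be the expected fraction of the first $K$ frames that have duration 2. This number is the same under both distributions.

Put $\bar t=\mathbb E[B[K]]/K$. Under $P_+$ we have $\bar t\ge1+w/2$, so

$$\mathrm{Gap}[K]=\Delta(1-1/\bar t)\ge\Delta w/3.$$

Under $P_-$ we have $\bar t\le2-(1-w)/2$, so

$$\mathrm{Gap}[K]=\Delta(2-\bar t)/(2\bar t)\ge\Delta(1-w)/8.$$

The larger of these bounds is at least $\Delta/11$. ∎

## VII. Probability 1 convergence

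Throughout this section, $p=2$.

### A. Preliminary lemma

**Lemma 7.** Let $e[k]$ be $\mathcal F_k$-measurable and let $w[k]$ be $\mathcal F_{k+1}$-measurable. Assume that $w[k]$ and $e[k](w[k]-\mathbb E_k[w[k]])$ are square integrable. Suppose there are constants $\alpha>1/2$ and $s\ge0$ such that, with probability 1:

- $e[k+1]=e[k]+w[k]/(k+2)$ for all large $k$;
- $\mathbb E_k[w[k]]=-(\alpha+o(1))e[k]$ and $\sup_k\mathbb E_k[w[k]^2]<\infty$;
- $\frac1K\sum_{k<K}w[k]^2\to s^2$.

Then, with probability 1,

$$(K+1)e[K]^2+(2\alpha-1+o(1))\sum_{k<K}e[k]^2=(s^2+o(1))\log K.\tag{27}$$

*Proof.* For large $k$,

$$(k+2)e[k+1]^2-(k+1)e[k]^2=e[k]^2+2e[k]w[k]+\frac{w[k]^2}{k+2}.$$

Sum over $k<K$. The martingale strong law gives

$$\sum e[k]w[k]=-(\alpha+o(1))\sum e[k]^2+O(1).$$

Summation by parts gives $\sum w[k]^2/(k+2)=(s^2+o(1))\log K$. These imply (27). ∎

Apply the lemma to $e[k]=W[k]/(k+1)$ and $w[k]=Z[k]-e[k]$, with $\alpha=1$ and $s=\sigma$. By the law of the iterated logarithm, the first term of (27) is $O(\log\log K)$. This gives the classical law

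$$\sum_{k=1}^{K-1}W[k]^2/k^2=(\sigma^2+o(1))\log K\qquad\text{with probability 1}.\tag{28}$$

### B. Sample path convergence

Let $\theta^{\rm off}[K]$ be the largest ratio achievable on the first $K$ tasks by a scheduler that sees all their types in advance. It is the root of $\theta\mapsto\sum_{k<K}m(S[k],\theta)$. Define the sample path gap

$$\Delta[K]=\theta^{\rm off}[K]-\frac{\sum_{k<K}R[k]}{\sum_{k<K}T[k]}\ge0.$$

**Theorem 5.** (a) If $P$ is regular, the $\theta$-empirical algorithm satisfies $K\Delta[K]/\log K\to\Lambda$ with probability 1.

(b) In the setting of Theorem 3, suppose the decision sets are uniformly bounded. For every algorithm and almost every $u$, we have $\liminf K\Delta[K]/\log K\ge\Lambda$ with $P_u$-probability 1.

*Proof.* Fix a regular distribution and assume $\theta^*=0$. All estimates below hold with probability 1. Write $\Gamma_K=\sum_{k<K}g[k]$ and $\zeta_K=\sqrt K\log^{2/3}K$. For any algorithm, (10) and the martingale strong law give

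$$|B[K]-Kt^*|\le\sqrt{2K\Gamma_K/c}+O(\zeta_K).\tag{29}$$

The definition of the root gives

$$W[K]=\int_0^{\theta^{\rm off}[K]}\sum_{k<K}t_x(S[k])\,dx=\theta^{\rm off}[K]\,\tilde B[K],$$

where $\tilde B[K]$ is the average of the integrand over the interval, or its value at $0$ if the interval is a point. Since $\tilde B[K]\ge\sum_{k<K}L(S[k])$, we have $\theta^{\rm off}[K]=O(\sqrt{\log\log K/K})$.

The numbers $\delta_k=\sqrt{\log(k+3)/(k+3)}$ decrease, and $|\theta^{\rm off}[K]|<\delta_K$ for large $K$. Monotonicity of $t_x(s)$ then gives

$$\sum_{k<K}t_{\delta_k}(S[k])\le\tilde B[K]\le\sum_{k<K}t_{-\delta_k}(S[k]).$$

By regularity and the martingale strong law, both sums equal $Kt^*+O(\zeta_K)$. Using (6) and (29),

$$B[K]\Delta[K]=\sum_{k<K}G[k]+\theta^{\rm off}[K](B[K]-\tilde B[K])=\sum_{k<K}G[k]+o(\Gamma_K+\log K).\tag{30}$$

(a) The proof of Theorem 2 shows that $\mathbb E[G[k]]=\mathbb E[g[k]]=O(1/k)$. So $\sum_k(G[k]+g[k])/(k+1)^{1/4}$ is finite. Both $\sum_{i<k}G[i]$ and $\Gamma_k$ are therefore $O(k^{1/4})$. By (6) and (29),

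$$\theta[k]=\frac{W[k]}{(t^*+o(1))k}+O(k^{-3/4}).$$

The last term is square summable, so (28) gives

$$\sum_{k<K}\theta[k]^2=\big(\sigma^2/(t^*)^2+o(1)\big)\log K.$$

Since $\theta[k]\to0$, equation (12) gives $\Gamma_K=(t^*\Lambda+o(1))\log K$.

Comparing the chosen option with a maximizer for price $0$ shows that $G[k]\le|\theta[k]|\max_{\mathcal D(S[k])}t$. Hence $\mathbb E_k[G[k]^2]\le a^2\theta[k]^2$, and the martingale strong law gives $\sum_{k<K}G[k]=\Gamma_K+o(\log K)$. Substitute this into (30) and use $B[K]/K\to t^*$.

(b) We may assume $\Lambda>0$. By (22), $\Gamma_K\ge(t^*\Lambda-o(1))\log K$. Boundedness gives $\mathbb E_k[G[k]^2]=O(g[k])$, so $\sum_{k<K}G[k]=(1+o(1))\Gamma_K$. By (29) and (30),

$$\Delta[K]\ge(1-o(1))\frac{\Gamma_K}{Kt^*+\sqrt{2K\Gamma_K/c}}.$$

The fraction is increasing in $\Gamma_K$, which proves the claim. ∎

### C. Comparison with the Robbins–Monro algorithm

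The algorithm of [1] makes the same price-based decisions, but it updates the price by

$$\theta[k+1]=\left[\theta[k]+\frac{R[k]-\theta[k]T[k]}{(k+2)T_0}\right]_{\theta_{min}}^{\theta_{max}}.$$

Here $0<T_0\le T_{min}$, and the brackets denote projection onto $[\theta_{min},\theta_{max}]$. We keep the tiebreaking rule of Section IV. Lemma 6 and Theorem 7 of [1] show that $\mathbb E[(\theta[k]-\theta^*)^2]=O(1/k)$ and that $\theta[k]\to\theta^*$ with probability 1.

**Theorem 6.** Suppose $P$ is regular and $\theta_{min}<\theta^*<\theta_{max}$. With $\alpha=t^*/T_0$, the Robbins–Monro algorithm satisfies

$$\liminf_{K\to\infty}\frac K{\log K}\mathrm{Gap}[K]\ge\frac{\alpha^2}{2\alpha-1}\Lambda.$$

*Proof.* The prices converge to an interior point, so the projection is eventually inactive. Put $e[k]=\theta[k]-\theta^*$ and $w[k]=m(S[k],\theta[k])/T_0$. Then

$$\mathbb E_k[w[k]]=\frac{M(\theta[k])}{T_0}=-(\alpha+o(1))e[k],\qquad|T_0w[k]-Z[k]|\le|e[k]|\max_{\mathcal D(S[k])}t.$$

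Thus Lemma 7 applies with $s=\sigma/T_0$. The first term of (27) has bounded expectation. By (12),

$$\frac1{\log K}\sum_{k<K}g[k]\to\frac{\kappa\sigma^2}{2T_0^2(2\alpha-1)}=\frac{\alpha^2}{2\alpha-1}\,t^*\Lambda\qquad\text{in probability}.$$

Fatou's lemma and (11) complete the proof. ∎

The factor $\alpha^2/(2\alpha-1)$ exceeds 1 unless $T_0=t^*$. For the system of Section II-B, we have $\tau(\theta)=1+q-q\theta/2$ near $\theta^*$. Direct calculation gives

$$t^*=\sqrt{1+q},\qquad\theta^*=2-\frac2{1+t^*},\qquad\Lambda=\frac{(1-q)(\theta^*-1)^2}{4(1+q)^{3/2}}>0.$$

The $\theta$-empirical algorithm attains this $\Lambda$ for every abort duration $\delta$. The Robbins–Monro coefficient is at least $\Lambda/(2\delta)$.

## VIII. Conclusion

Pricing time at the reward rate earned so far gives the optimal worst-case order of convergence under any moment condition of order $p\in(1,2]$, with no knowledge of system parameters. With second moments, the same rule has gap $(\Lambda+o(1))\log(K)/K$ for almost every distribution of every nondegenerate system, and no algorithm improves on $\Lambda$ outside a null set. This limit is not uniform over distributions. The best constant in the worst-case square root bound is not determined here.
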